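\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex and Minimax Optimal Lifted Inversion\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted Bregman formulations replace the layer equations of a neural network by penalties. For one layer this makes regularised inversion a convex problem. We determine which deep architectures share this property once the layers are weighted suitably. An architecture of depth $L$ has a strongly convex lifting if and only if it is injective for all proximal activations acting on $L+3$ parallel copies. For every architecture, however ill-posed, a single convex problem comes arbitrarily close to the minimax reconstruction error over this class of networks. For translation-invariant architectures no copies are needed. For multi-layer perceptrons we give explicit weights. They yield the optimal rate $\delta^{s/(s+a_1+\dots+a_L)}$ for smoothing layers of orders $a_l$ with leaky ReLU activations, although the tangential cone condition can fail. They also show that a ReLU network with Gaussian kernels can be inverted as accurately as the linear heat equation, provided each layer is known to be active at one point.

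\medskip
\noindent\textbf{Keywords:} Inverse problems, regularisation theory, lifted networks, Bregman distance, joint convexity, optimal recovery, S-procedure
\end{abstract}

\section{Introduction}

Deep neural networks serve as feature extractors, as generative models and as surrogates for physical forward operators. In each role one may need to recover an input from the output it produced (cf.\ \citealp{mahendran,bora,kovachki}). Even when this input is unique, small data errors can be amplified severely \citep{behrmann}. The task therefore belongs to regularisation theory \citep{engl,benningburger}, where one asks for a method that is both as accurate as possible and computable from an arbitrary starting point.

For deep networks such methods are known only in special cases. Inverting a general ReLU network is NP-hard \citep{lei}. Global guarantees exist for Gaussian random weights \citep{hand,cocola}, for which optimal worst-case errors have also been determined \citep{matzberger}, and for layers that are well-conditioned by design \citep{bilip}. The classical theory of nonlinear iterative regularisation relies on the tangential cone condition \citep{hanke}, which can fail for two smoothing layers (Remark~\ref{rem:tcc}).

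\citet{source} proposed to invert networks by lifting, that is, by treating the hidden variables as unknowns and penalising the layer equations \citep{carreira,gu,training}. Their Bregman penalty makes the single-layer problem convex, and they derived error estimates without a tangential cone condition. For several layers their functional is not convex. They asked for a multi-layer theory without unrealistic assumptions on the hidden variables, and suggested looking for architectures with a jointly convex lifting. The survey of \citet{survey} reports convergence results for one layer. Convex lifted energies are known for evaluating a network at a given input \citep{zach} and for input-convex regularisers \citep{ehrhardt}. For unrestricted weights, the recent lifting of \citet{lage} leads to a difference of convex functions.

In this work we show that, after the layers are weighted, joint convexity is equivalent to stability of the architecture. Moreover, the amount of regularisation that an ill-posed network needs in any case is enough to make the lifted problem convex.

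We make three contributions. 1) We characterise the architectures that have a strongly convex weighted lifting (Theorem~\ref{thm:char}). For arbitrary architectures we prove that convex lifted inversion is minimax optimal with constant one, the worst case being taken over activations and biases (Theorem~\ref{thm:minimax}). 2) For multi-layer perceptrons we keep the penalty of Wang and Benning and construct weights for which it gives a convex, convergent regularisation with an explicit error estimate (Theorems~\ref{thm:conv} and~\ref{thm:estimate}). 3) We show that the degrees of ill-posedness of the layers add up as if the network were linear, and that the convex method attains the resulting rates (Theorems~\ref{thm:leaky} and~\ref{thm:relu}).

Several of our tools have a history. Theorem~\ref{thm:minimax} extends the theorem of \citet{melkman} on linear problems, which is the case without activations. Its duality step is a lossless S-procedure. Losslessness through translations is due to \citet{megretski}, and losslessness through copies appears in \citet{bercovici}. Quadratic constraints on activations are used for certification by \citet{fazlyab}, and for solving well-posed network equations by convex or monotone methods by \citet{revay} and \citet{bilip}. Solving monotone equations by minimising Fenchel--Young gaps is the theme of \citet{ghoussoub}. Our increasing weights play the role of the Carleman weights in the convexification method of \citet{klibanov}, and Theorem~\ref{thm:relu} plays dissipation against observability as in \citet{lebeau}.

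Section~\ref{sec:model} sets up the weighted liftings, and Section~\ref{sec:analysis} contains the convexity analysis and the error estimates. We give a globally convergent algorithm in Section~\ref{sec:impl} and sharp rates in Section~\ref{sec:rates}. Section~\ref{sec:outlook} discusses limitations and open questions.

\section{Weighted lifting of deep networks}\label{sec:model}

Let $X_0,\dots,X_L$ and $Y$ be real Hilbert spaces and let $\X=X_0\times\dots\times X_L$. An \emph{architecture} consists of bounded linear maps $A_l\colon\X\to X_l$ for $l=1,\dots,L$ and $C\colon\X\to Y$, where $A_lx$ depends only on $x_0,\dots,x_{l-1}$. A \emph{network} on this architecture is given by biases $b_l\in X_l$ and activations $\sigma_l=\prox_{\Psi_l}$, with $\Psi_l$ proper, convex and lower semi-continuous. An input $x_0$ determines a \emph{state} $x\in\X$ and an output through
\begin{equation}\label{eq:net}
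x_l=\sigma_l(A_lx+b_l),\quad l=1,\dots,L,\qquad \net(x_0)=Cx .
\end{equation}
Multi-layer perceptrons correspond to $A_lx=W_lx_{l-1}$ and $Cx=x_L$. Arbitrary skip connections are allowed, so \eqref{eq:net} also covers ResNets, U-Nets and max-pooling, the last because $\max(a,b)=a+\max(0,b-a)$. Throughout, $x^\dagger$ is the state of the true input $x_0^\dagger$, and the data satisfy $\|y^\delta-\net(x_0^\dagger)\|\le\delta$.

For $\sigma=\prox_\Psi$ we write $\Phi=\frac12\|\cdot\|^2+\Psi$. The conjugate $\Phi^*$ is differentiable with gradient $\sigma$, and $\sigma$ is firmly nonexpansive \citep{bauschke}:
\begin{equation}\label{eq:firm}
\|\sigma(z)-\sigma(z')\|^2\le\ip{\sigma(z)-\sigma(z')}{z-z'} .
\end{equation}
We use two penalties for the equation $x=\sigma(z)$,
\[
B_\Psi(x,z)=\Phi(x)+\Phi^*(z)-\ip{x}{z},\qquad
F_\Psi(x,z)=\Psi(x)+\Psi^*(z-x)-\ip{x}{z-x}.
\]
The first is the Bregman penalty of \citet{source}. The second is the same construction applied to the inclusion $z-x\in\partial\Psi(x)$. Both vanish at $x=\sigma(z)$, and
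\begin{equation}\label{eq:defect}
F_\Psi(x,z)\ge B_\Psi(x,z)\ge\tfrac12\|x-\sigma(z)\|^2 .
\end{equation}
The first inequality follows from $\Phi^*(z)\le\frac12\|x\|^2+\Psi^*(z-x)$, and the second from the strong convexity of $B_\Psi(\cdot,z)$. For positive weights $\lambda_1,\dots,\lambda_L,\beta$ we define the lifted data terms
\begin{align*}
G_F(x)&=\sum_{l=1}^L\lambda_lF_{\Psi_l}(x_l,A_lx+b_l)+\beta\|Cx-y^\delta\|^2,\\
G_B(x)&=2\sum_{l=1}^L\lambda_lB_{\Psi_l}(x_l,A_lx+b_l)+\beta\|Cx-y^\delta\|^2 .
\end{align*}
Both are non-negative, lower semi-continuous and at most $\beta\delta^2$ at $x^\dagger$. The data term of Wang and Benning is $G_B$ for a multi-layer perceptron, with equal weights and with $x_L$ fixed to $y^\delta$. Fixing $x_L$ preserves convexity, so our convexity statements apply to that variant as well. Convexity always means joint convexity in the input and all hidden variables.

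\section{Convexity analysis and error estimates}\label{sec:analysis}

\subsection{Well-definedness}

We first record what strong convexity provides.

\begin{lemma}\label{lem:basic}
Let $E=G+J_0$, where $G\in\{G_F,G_B\}$ and $J_0\colon\X\to[0,\infty]$ is convex, lower semi-continuous and finite at $x^\dagger$. Suppose that $E-S$ is convex for a continuous quadratic form $S$ with $S(u)\ge c\|u\|^2$, $c>0$. Then $E$ has a unique minimiser $\hat x$, which depends Lipschitz continuously on $y^\delta$ and satisfies
\begin{equation}\label{eq:basic}
S(\hat x-x^\dagger)\le\beta\delta^2+J_0(x^\dagger)-E(\hat x)\le\beta\delta^2+J_0(x^\dagger).
\end{equation}
\end{lemma}
\begin{proof}
The function $E$ is proper, lower semi-continuous and strongly convex, so it has a unique minimiser. For $0<\tau<1$ we have
\[
E(\hat x)\le E((1-\tau)\hat x+\tau x)\le(1-\tau)E(\hat x)+\tau E(x)-\tau(1-\tau)S(x-\hat x).
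\]
Dividing by $\tau$ and letting $\tau\to0$ gives $S(x-\hat x)\le E(x)-E(\hat x)$, and $x=x^\dagger$ yields \eqref{eq:basic}. A change of data changes $E$ by an affine function. Adding the last inequality for data $y,y'$ with minimisers $\hat x,\hat x'$ gives $S(\hat x-\hat x')\le\beta\ip{C(\hat x-\hat x')}{y-y'}$, which implies Lipschitz continuity.
\end{proof}

To verify the hypothesis we split $E$ into a convex part and a differentiable part $H$, and use the Bregman distance $D_H(x,x')=H(x)-H(x')-\ip{\nabla H(x')}{x-x'}$. If $D_H(x,x')\ge S(x-x')$ on a convex set, then $H-S$ is convex on that set.

\subsection{General architectures}

We measure errors by $\|T(\hat x_0-x_0^\dagger)\|$, where $T$ is a bounded linear map from $X_0$ into a Hilbert space $Z$. The prior information is $R(x_0^\dagger)\le\rho$, where $R\colon X_0\to[0,\infty]$ is convex, lower semi-continuous and absolutely homogeneous, with $R\ge\|\cdot\|$. One example is $R=\|\cdot\|$ on $X_0=H^s$, with $T$ the embedding into $L^2$. Another is $R=\|\cdot\|+\mathrm{TV}$ on $X_0=L^2$, with $T=I$. We fix $\rho,\delta>0$ and set
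\[
q_l(u)=\ip{u_l}{u_l-A_lu},\qquad Q(u)=\sum_{l=1}^L\lambda_lq_l(u)+\beta\|Cu\|^2 .
\]
The function $G_F$ is the sum of the convex terms $\lambda_l\Psi_l(x_l)+\lambda_l\Psi_l^*(A_lx+b_l-x_l)$ and of a quadratic function $H$ with
\begin{equation}\label{eq:DQ}
D_H(x,x')=Q(x-x').
\end{equation}
The form $Q$ involves neither the activations nor the biases.

\begin{definition}[Admissible weights]
Positive numbers $\alpha,\beta,\lambda_1,\dots,\lambda_L$ are \emph{admissible} if for some $c>0$
\begin{equation}\label{eq:adm}
\alpha R(u_0)^2+Q(u)\ge\|Tu_0\|^2+c\|u\|^2\qquad\text{for all }u\in\X .
\end{equation}
We denote by $\omega(\rho,\delta)$ the infimum of $(\alpha\rho^2+\beta\delta^2)^{1/2}$ over all admissible weights.
\end{definition}

\begin{definition}[Copies and minimax error]
The \emph{$r$-fold architecture} is obtained by replacing each space by its $r$-th power, applying $A_l$, $C$ and $T$ to each copy, and setting $R(x_0)^2=\sum_{j=1}^rR(x_0^j)^2$. Its activations are proximal maps on $X_l^r$ and may couple the copies. Its \emph{minimax error} is
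\[
e_r(\rho,\delta)=\sup_{\net}\ \inf_{\mathcal R}\ \sup\big\{\|\mathcal R(y^\delta)-Tx_0^\dagger\| \,:\, R(x_0^\dagger)\le\rho,\ \|y^\delta-\net(x_0^\dagger)\|\le\delta\big\},
\]
where $\net$ ranges over its networks and $\mathcal R$ over all maps $Y^r\to Z^r$.
\end{definition}

The method $\mathcal R$ may depend on the network and need not be computable. Summing \eqref{eq:adm} over the copies shows that admissible weights remain admissible for every $r$.

We call the problem \emph{translation-invariant} if $R=\|\cdot\|$ and each of the spaces $X_l,Y,Z$ carries a sequence of unitary operators $U_k$ that tend weakly to zero and commute with $A_1,\dots,A_L$, $C$ and $T$. Convolutional architectures on $\mathbb Z^d$ or $\R^d$, with or without strides, are of this type.

The main result requires two lemmas. The first describes the possible differences of states.

\begin{lemma}\label{lem:secant}
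Let $u\in\X$ and let $x_0,x_0'$ be inputs with $x_0-x_0'=u_0$. There is a network whose states for these inputs differ by $u$ if and only if $q_l(u)\le0$ for all $l$.
\end{lemma}
\begin{proof}
Necessity is \eqref{eq:firm}. For sufficiency, suppose that the first $l-1$ layers have been chosen so that $x_j-x_j'=u_j$ for $j<l$. If $u_l=0$, take $\sigma_l=0$. Otherwise let $e=u_l/\|u_l\|$, let $\sigma_l(z)=\max(0,\ip{e}{z})\,e$ be the projection onto the ray through $e$, and take $b_l=u_l-A_lx$. Then $x_l=u_l$. Moreover $x_l'=\sigma_l(u_l-A_lu)=0$, because $\ip{e}{u_l-A_lu}=q_l(u)/\|u_l\|\le0$.
\end{proof}

The activations in this proof are single ReLU neurons in a rotated basis. The second lemma is the duality statement. For the $r$-fold architecture let
\[
m_r=\sup\big\{\|Tu_0\| \,:\, u\in\X^r,\ R(u_0)\le\rho,\ \|Cu\|\le\delta,\ q_l(u)\le0\text{ for all }l\big\}\le\|T\|\rho .
\]

\begin{lemma}\label{lem:dual}
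We have $m_r=\omega(\rho,\delta)$ if $r\ge L+3$, and for every $r\ge1$ if the problem is translation-invariant.
\end{lemma}
\begin{proof}
The inequality $m_r\le\omega$ is immediate from \eqref{eq:adm}. For the converse define
\[
\Gamma(u)=\big(\|Tu_0\|^2,R(u_0)^2,\|Cu\|^2,q_1(u),\dots,q_L(u)\big)\in\R^{L+3}
\]
and $\mathcal W_r=\{\Gamma(u):u\in\X^r,\ R(u_0)<\infty\}$.

\emph{Step 1: the closure of $\mathcal W_r$ is a convex cone.} The set $\mathcal W_1$ is a cone containing zero, and $\mathcal W_r$ consists of the sums of $r$ of its elements. For $r\ge L+3$ the claim is Carath\'eodory's theorem for cones. In the translation-invariant case the mixed terms in $\Gamma(u+U_kv)$ tend to zero. Hence $\Gamma(u+U_kv)\to\Gamma(u)+\Gamma(v)$, and the claim holds for every $r$.

\emph{Step 2: for $\tau>m_r^2$, the cone $\mathcal W_r$ has positive distance from}
\[
\mathcal U=[\tau,\infty)\times(-\infty,\rho^2]\times(-\infty,\delta^2]\times(-\infty,0]^L .
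\]
Otherwise there is a sequence of vectors $u$ with $\|Tu_0\|^2\ge\tau-o(1)$, $R(u_0)\le\rho+o(1)$, $\|Cu\|\le\delta+o(1)$ and $q_l(u)\le o(1)$. Since $q_l(u)=\|u_l-\frac12A_lu\|^2-\frac14\|A_lu\|^2$, the last condition gives $\|u_l-\frac12A_lu\|\le\frac12\|A_lu\|+o(1)$. Put $\tilde u_0=u_0$. Successively, let $\tilde u_l$ be the projection of $u_l$ onto the closed ball with centre $\frac12A_l\tilde u$ and radius $\frac12\|A_l\tilde u\|$. This ball depends only on $\tilde u_0,\dots,\tilde u_{l-1}$. Then $q_l(\tilde u)\le0$ and
\[
\|\tilde u_l-u_l\|\le\|A_l(\tilde u-u)\|+o(1),
\]
so $\tilde u-u\to0$ by induction on $l$. After multiplication by a factor $1-o(1)$, the vector $\tilde u$ satisfies all constraints in the definition of $m_r$. Thus $m_r^2\ge\tau$, a contradiction.

\emph{Step 3: separation.} By Steps 1 and 2, some linear functional is non-negative on $\mathcal W_r$ and has negative supremum on $\mathcal U$. Write its coefficients as $(-c_0,\alpha,\beta,\lambda_1,\dots,\lambda_L)$. Finiteness of the supremum forces $c_0,\alpha,\beta,\lambda_l\ge0$, and its negativity means $\alpha\rho^2+\beta\delta^2<c_0\tau$. So $c_0>0$, and we normalise to $c_0=1$. This gives \eqref{eq:adm} with $c=0$ and non-negative weights.

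\emph{Step 4: strictness.} We have $q_l(u)\ge\frac12\|u_l\|^2-\frac12\|A_l\|^2\sum_{j<l}\|u_j\|^2$. Choosing $\nu_1,\dots,\nu_L>0$ successively small enough, we obtain
\[
R(u_0)^2+\|Cu\|^2+\sum_l\nu_lq_l(u)\ge c\|u\|^2
\]
for some $c>0$. Adding a small multiple of this inequality to that of Step 3 produces admissible weights with $\alpha\rho^2+\beta\delta^2<\tau$. As $\tau>m_r^2$ was arbitrary, $\omega\le m_r$.
\end{proof}

We can now state the main result.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Consider any architecture, admissible weights, and any network on the $r$-fold architecture for some $r\ge1$. Let $R(x_0^\dagger)\le\rho$.
\begin{enumerate}
\item If $R=\|\cdot\|$, then $G_F(x)+\alpha\|x_0\|^2$ is strongly convex, and its minimiser satisfies
\[
\|T(\hat x_0-x_0^\dagger)\|\le(\alpha\rho^2+\beta\delta^2)^{1/2}.
\]
\item For general $R$, every stationary point $\hat x$ of $G_F(x)+2\alpha R(x_0)^2$ satisfies the same estimate with an additional factor $2$.
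\item If $r\ge L+3$, or if the problem is translation-invariant, then $e_r(\rho,\delta)\ge\omega(\rho,\delta)$.
\end{enumerate}
In particular, in the situation of part 3 with $R=\|\cdot\|$ we have $e_r(\rho,\delta)=\omega(\rho,\delta)$, and the convex method comes arbitrarily close to this value.
\end{theorem}

Here $\hat x$ is called stationary for $E$ if $-\nabla H(\hat x)$ is a subgradient at $\hat x$ of the convex function $E-H$, with $H$ as in \eqref{eq:DQ}.

\begin{proof}
1. By \eqref{eq:DQ} and \eqref{eq:adm}, Lemma~\ref{lem:basic} applies with $S(u)=\|Tu_0\|^2+c\|u\|^2$.

2. Let $E=G_F+2\alpha R^2$ and $u=x^\dagger-\hat x$. Stationarity and \eqref{eq:DQ} give
\[
Q(u)\le E(x^\dagger)-E(\hat x)\le\beta\delta^2+2\alpha\rho^2-2\alpha R(\hat x_0)^2 .
\]
Since $R(u_0)^2\le2\rho^2+2R(\hat x_0)^2$, inequality \eqref{eq:adm} yields $\|Tu_0\|^2\le4\alpha\rho^2+\beta\delta^2$.

3. Let $u$ satisfy the constraints in the definition of $m_r$. By Lemma~\ref{lem:secant} there is a network whose states for the inputs $u_0$ and $-u_0$ differ by $2u$. The midpoint of the two outputs has distance $\|Cu\|\le\delta$ from each of them. Given this midpoint as data, every method makes an error of at least $\|Tu_0\|$ on one of the two inputs. Hence $e_r\ge m_r$, and Lemma~\ref{lem:dual} completes the proof.
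\end{proof}

Part 2 applies to total variation and $\ell^1$ priors. The functional then need not be convex, but all of its stationary points obey the bound. Without regularisation, the same lemmas identify the jointly convex architectures.

\begin{theorem}[Convexity and injectivity]\label{thm:char}
For an architecture on spaces $X_l=\R^{n_l}$ the following are equivalent.
\begin{enumerate}
\item For some positive weights, $G_F$ is strongly convex for some network with componentwise ReLU activations.
\item For some positive weights, $G_F$ is strongly convex for every network.
\item Every network on the $(L+3)$-fold architecture is injective.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 2 implies 1. Assume 1. For the ReLU, $\Psi_l$ and $\Psi_l^*$ are the indicator functions of the non-negative and the non-positive orthant. So $G_F=H$ on the polyhedron $\{x:x_l\ge0,\ x_l\ge A_lx+b_l\text{ for }1\le l\le L\}$. This set has non-empty interior, as one sees by choosing $x_1,x_2,\dots$ successively large. Hence $Q$ is positive definite on $\X$, and therefore on $\X^{L+3}$. The difference $u$ of two states with equal outputs satisfies $Cu=0$ and $q_l(u)\le0$, so $u=0$. This proves 3.

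Assume 3, and take $R=\|\cdot\|$, $T=I$ and $\rho=1$. The constraint sets defining $m_{L+3}$ are compact, since $q_l(u)\le0$ implies $\|u_l\|\le\|A_lu\|$. They decrease as $\delta\downarrow0$, and by Lemma~\ref{lem:secant} we have $u_0=0$ on their intersection. Thus $m_{L+3}<1$ for small $\delta$. Lemma~\ref{lem:dual} provides admissible weights with $\alpha<1$, and \eqref{eq:adm} gives $Q(u)\ge c\|u\|^2$. By \eqref{eq:DQ} this proves 2.
\end{proof}

\begin{example}[Copies cannot be omitted]
Take inputs $v_1,v_2,v_3\in\R$, hidden variables $h_i=\sigma_i(v_i+b_i)$ and outputs $v_i+gh_{i+1}$, with $g>0$ and indices modulo $3$. For a difference $(v,h)$ in $\ker C$ we have $q_i=h_i^2+gh_ih_{i+1}$. If all $q_i\le0$ and $h\ne0$, the signs of the $h_i$ alternate around a triangle, which is impossible. So every network is injective, for every $g$. For $g<2$ we have $\sum_iq_i\ge(1-g/2)\|h\|^2$ on $\ker C$. Hence $Q$ is positive definite for $\lambda_i=1$ and large $\beta$. For $g\ge2$, three unit vectors $h_i\in\R^2$ at mutual angles $2\pi/3$ give $q_i=1-g/2\le0$ on the $2$-fold architecture. A strongly convex lifting therefore exists exactly for $g<2$.
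\end{example}

\begin{remark}
Known linear parts of the activations belong in the architecture. For instance, $\mu I+(1-\mu)\prox_\Psi$ is a proximal layer with a skip connection, and this includes the leaky ReLU. For a plain multi-layer perceptron the worst case in Theorem~\ref{thm:minimax} is a dead layer, so information about the actual activations is needed. The penalty $B_\Psi$ supplies it through the curvature of $\Phi^*$, as we show next.
\end{remark}

\subsection{Multi-layer perceptrons}

From now on $A_lx=W_lx_{l-1}$, $Cx=x_L$ and $r=1$. We write $\lambda_0=1$ and $\lambda_{L+1}=\beta$. The curvature of layer $l$ is measured by
\[
D_l(x,x')=2D_{\Phi_l^*}(W_lx+b_l,W_lx'+b_l),\qquad x,x'\in X_{l-1}.
\]
Since $\nabla\Phi_l^*=\sigma_l$, we always have $0\le D_l(x,x')\le\|W_l(x-x')\|^2$. If $\sigma_l$ is $\mu$-strongly monotone, as the leaky ReLU with slope $\mu$ is, then
\begin{equation}\label{eq:mu}
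D_l(x,x')\ge\mu\|W_l(x-x')\|^2 .
\end{equation}
We split $G_B=H+2\sum_l\lambda_l\Psi_l(x_l)$. This new $H$ is differentiable, and for $u=x-x'$
\begin{equation}\label{eq:DH}
D_H(x,x')=\sum_{l=1}^L\lambda_l\Big(\|u_l\|^2+D_l(x_{l-1},x_{l-1}')-2\ip{u_l}{W_lu_{l-1}}\Big)+\lambda_{L+1}\|u_L\|^2 .
\end{equation}
Only the inner products can be negative. The one in layer $l$ will be absorbed by the curvature of layer $l+1$, so the weights must increase towards the output. We first prove a qualitative result, in which $1/\lambda_1$ plays the role of the regularisation parameter.

\begin{theorem}[Convex and convergent regularisation]\label{thm:conv}
Let $W_1,\dots,W_L$ be compact. Suppose that for $l=2,\dots,L$ there are bounded linear operators $V_l$ with
\[
D_l(x,x')\ge\|V_l(x-x')\|^2\quad\text{for all }x,x',\qquad \ker V_l\subset\ker W_{l-1}^* .
\]
Let $J=\|\cdot\|^2+J_1$ with $J_1\colon X_0\to[0,\infty]$ convex and lower semi-continuous. Then there are weights, depending only on $\delta$ and the network, for which $G_B(x)+J(x_0)$ is strongly convex. If $J(x_0^\dagger)$ is finite and minimal among the inputs with output $\net(x_0^\dagger)$, the minimisers satisfy $\hat x_0\to x_0^\dagger$ in norm as $\delta\to0$.
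\end{theorem}
\begin{proof}
Set $V_{L+1}=I$. For each $l$ and $\varepsilon>0$ there is a constant $K$ with
\[
\|W_l^*u\|^2\le\varepsilon\|u\|^2+K\|V_{l+1}u\|^2\qquad\text{for all }u\in X_l .
\]
Otherwise there would be unit vectors $u^n$ with $\|W_l^*u^n\|^2>\varepsilon+n\|V_{l+1}u^n\|^2$. A weak cluster point would lie in $\ker V_{l+1}\subset\ker W_l^*$, contradicting the compactness of $W_l^*$.

Given $n\in\mathbb N$, we can therefore take $\lambda_1=n$ and successively choose $\lambda_{l+1}\ge n$ such that
\begin{align*}
2\lambda_l\ip{u_l}{W_lu_{l-1}}&\le\frac{\lambda_{l-1}}4\|u_{l-1}\|^2+\frac{4\lambda_l^2}{\lambda_{l-1}}\|W_l^*u_l\|^2\\
&\le\frac{\lambda_{l-1}}4\|u_{l-1}\|^2+\frac{\lambda_l}4\|u_l\|^2+\lambda_{l+1}\|V_{l+1}u_l\|^2 .
\end{align*}
Inserting this into \eqref{eq:DH} gives $D_H(x,x')+\|u_0\|^2\ge\frac12\sum_{l=0}^L\lambda_l\|u_l\|^2$, which is strong convexity.

Let $n=n(\delta)\to\infty$ so slowly that $\lambda_{L+1}\delta^2\to0$. By Lemma~\ref{lem:basic},
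\begin{equation}\label{eq:conv}
\tfrac12\|\hat x_0-x_0^\dagger\|^2+G_B(\hat x)\le J(x_0^\dagger)-J(\hat x_0)+o(1).
\end{equation}
So $\hat x_0$ and $G_B(\hat x)$ stay bounded. All weights diverge, so \eqref{eq:defect} and the Lipschitz continuity of the layers give $\net(\hat x_0)\to\net(x_0^\dagger)$. Since $W_1$ is compact, every weak cluster point of $\hat x_0$ has output $\net(x_0^\dagger)$. Weak lower semi-continuity yields $\liminf J(\hat x_0)\ge J(x_0^\dagger)$, and \eqref{eq:conv} concludes the proof.
\end{proof}

\begin{example}[Injective ReLU layers]
In finite dimensions, suppose that $x\mapsto\max(0,W_lx+b_l)$ is injective \citep[cf.][]{puthawala}. On each full-dimensional region of linearity the active rows of $W_l$ then have full column rank. So the continuously differentiable function $\frac12\|\max(0,W_lx+b_l)\|^2$ has a positive definite Hessian on each of finitely many regions, and is strongly convex. We may take $V_l$ to be a positive multiple of $I$. Theorem~\ref{thm:conv} thus covers every ReLU network whose layers after the first are injective, for example with $J_1=\mathrm{TV}$. The first layer is arbitrary.
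\end{example}

For error estimates we need explicit weights. Let $\Omega_l\subset X_l$ be closed convex sets containing $x_l^\dagger$, with $\Omega_L=X_L$, and let $\Omega$ be their product. The choice $\Omega=\X$ is allowed. Let $P_l$ be orthogonal projections on $X_l$, to be thought of as low-pass filters. Assume that for $l=1,\dots,L$ there are numbers $\gamma_l\ge1$, $\kappa_l>0$ and $\varepsilon_l\ge0$ with
\begin{align}
\|W_l(x-x')\|^2&\le\gamma_lD_l(x,x')+\varepsilon_l^2\|x-x'\|^2&&\text{for }x,x'\in\Omega_{l-1},\tag{A1}\label{A1}\\
\|(I-P_l)W_l\|&\le\varepsilon_l,\tag{A2}\label{A2}\\
\|P_{l-1}u\|&\le\kappa_l\|W_lu\|&&\text{for }u\in X_{l-1}.\tag{A3}\label{A3}
\end{align}
Each condition concerns a single layer. We put $\gamma_0=\gamma_{L+1}=\kappa_{L+1}=1$.

\begin{theorem}[Error estimate]\label{thm:estimate}
Suppose that $\theta:=12\max_{1\le l\le L}\gamma_{l-1}\gamma_l\kappa_l^2\varepsilon_l^2\le\frac14$, and choose
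\[
\lambda_l=4\gamma_{l-1}\gamma_l\kappa_l^2\,\lambda_{l-1},\qquad l=1,\dots,L+1 .
\]
Then
\begin{equation}\label{eq:method}
\min_{x\in\Omega}\ G_B(x)+(1+\theta)\|(I-P_0)x_0\|^2
\end{equation}
is a strongly convex problem, and its solution satisfies
\begin{equation}\label{eq:estimate}
\|\hat x_0-x_0^\dagger\|\le\sqrt{1+\theta}\,\|(I-P_0)x_0^\dagger\|+2^{L+1}\delta\prod_{l=1}^L\gamma_l\kappa_l .
\end{equation}
\end{theorem}
\begin{proof}
Let $x,x'\in\Omega$ and $u=x-x'$. Write $n_l=\|u_l\|$, $p_l=\|W_lu_{l-1}\|$ and $p_{L+1}=n_L$. By \eqref{A1}, $D_l\ge p_l^2/\gamma_l-\varepsilon_l^2n_{l-1}^2$. By \eqref{A3}, and trivially for $l=L$, we have $\|P_lu_l\|\le\kappa_{l+1}p_{l+1}$. Splitting $u_l$ with $P_l$ and using \eqref{A2} and Young's inequality, we find
\begin{align*}
2\ip{u_l}{W_lu_{l-1}}&\le2\kappa_{l+1}p_{l+1}p_l+2\varepsilon_ln_ln_{l-1}\\
&\le\frac{p_l^2}{2\gamma_l}+2\gamma_l\kappa_{l+1}^2p_{l+1}^2+\frac{n_l^2}{2}+2\varepsilon_l^2n_{l-1}^2 .
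\end{align*}
Since $2\gamma_l\kappa_{l+1}^2\lambda_l=\lambda_{l+1}/(2\gamma_{l+1})$, identity \eqref{eq:DH} gives
\[
D_H(x,x')\ge\sum_{l=1}^L\lambda_l\Big(\frac{n_l^2}2-3\varepsilon_l^2n_{l-1}^2\Big)+\sum_{l=1}^L\Big(\frac{\lambda_lp_l^2}{2\gamma_l}-\frac{\lambda_{l+1}p_{l+1}^2}{2\gamma_{l+1}}\Big)+\lambda_{L+1}p_{L+1}^2 .
\]
We have $3\varepsilon_l^2\lambda_l\le\theta\lambda_{l-1}$, so the first sum is at least $\frac14\sum_{l=1}^L\lambda_ln_l^2-\theta n_0^2$. The second sum telescopes. Together with the last term it is at least $\lambda_1p_1^2/(2\gamma_1)=2\kappa_1^2p_1^2\ge2\|P_0u_0\|^2$. Hence
\begin{equation}\label{eq:strong}
D_H(x,x')+(1+\theta)\|(I-P_0)u_0\|^2\ge\|u_0\|^2+\frac14\sum_{l=1}^L\lambda_l\|u_l\|^2 .
\end{equation}
We apply Lemma~\ref{lem:basic} with the right-hand side as $S$, including the indicator function of $\Omega$ in $J_0$. As $\lambda_{L+1}=4^{L+1}\prod_{l=1}^L\gamma_l^2\kappa_l^2$, this yields \eqref{eq:estimate}.
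\end{proof}

The only approximation error in \eqref{eq:estimate} is that of the input. The theorem needs no smoothness, source conditions or error bounds for the hidden variables, and the $W_l$ may have null spaces.

\section{Implementation}\label{sec:impl}

\subsection{Inverting general architectures}

In finite dimensions and for $R=\|\cdot\|$, condition \eqref{eq:adm} is a linear matrix inequality in $L+2$ scalar unknowns. Nearly optimal weights can thus be found by a semidefinite program, which does not involve the data, the biases or the activations. For ReLU activations the problem in Theorem~\ref{thm:minimax}, part 1, is then a strongly convex quadratic program with the constraints $x_l\ge0$ and $x_l\ge A_lx+b_l$.

\subsection{Inverting multi-layer perceptrons}

We solve \eqref{eq:method} by proximal gradient descent in the norm $\|u\|_\lambda^2=\sum_{l=0}^L\lambda_l\|u_l\|^2$. Set $W_{L+1}=\sigma_{L+1}=I$, $b_{L+1}=0$, $x_{L+1}^k=y^\delta$ and $z_l^k=W_lx_{l-1}^k+b_l$, and let
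\[
\Lambda=2+2\max_{1\le l\le L+1}\|W_l\|^2\lambda_l/\lambda_{l-1}.
\]
With $\iota_{\Omega_l}$ denoting the indicator function, the iteration reads
\begin{equation}\label{eq:iter}
x_l^{k+1}=\prox_{\Psi_l/\Lambda+\iota_{\Omega_l}}\Big(x_l^k-\frac1\Lambda\Big[x_l^k-z_l^k+\frac{\lambda_{l+1}}{\lambda_l}W_{l+1}^*\big(\sigma_{l+1}(z_{l+1}^k)-x_{l+1}^k\big)\Big]\Big)
\end{equation}
for $l=0,\dots,L$. For $l=0$ we take $\Psi_0=0$ and replace $x_0^k-z_0^k$ by $(1+\theta)(I-P_0)x_0^k$. The layers are updated in parallel, and no activation is differentiated.

\begin{proposition}\label{prop:iter}
Under the assumptions of Theorem~\ref{thm:estimate}, for every $x^0\in\Omega$,
\[
\|x^k-\hat x\|_\lambda^2\le\big(1-\tfrac1{4\Lambda}\big)^k\|x^0-\hat x\|_\lambda^2 .
\]
\end{proposition}
\begin{proof}
Let $E$ be the objective of \eqref{eq:method}, including the constraint, and let $\tilde H=H+(1+\theta)\|(I-P_0)x_0\|^2$. By \eqref{eq:strong}, \eqref{eq:DH} and $D_l\le\|W_lu_{l-1}\|^2$, we have $\frac14\|u\|_\lambda^2\le D_{\tilde H}(x,x')\le\Lambda\|u\|_\lambda^2$ on $\Omega$. The point $x^{k+1}$ minimises
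\[
E_k(x)=E(x)-D_{\tilde H}(x,x^k)+\Lambda\|x-x^k\|_\lambda^2 .
\]
Here $E_k\ge E$, and $E_k-\Lambda\|\cdot\|_\lambda^2$ is convex. Therefore
\[
\Lambda\|\hat x-x^{k+1}\|_\lambda^2\le E_k(\hat x)-E_k(x^{k+1})\le E_k(\hat x)-E(\hat x)\le(\Lambda-\tfrac14)\|\hat x-x^k\|_\lambda^2 .\qedhere
\]
\end{proof}

\section{Sharp convergence rates}\label{sec:rates}

We now apply Theorem~\ref{thm:estimate} to networks in which every layer is ill-posed. Let $X_l=L^2(\mathbb T^d)$ with $\mathbb T=\R/2\pi\mathbb Z$, and let $\Pi_N$ be the projection onto the frequencies $|k|\le N$. We assume, for some $s>0$,
\begin{equation}\label{eq:prior}
\|(I-\Pi_N)x_0^\dagger\|\le\rho N^{-s}\qquad\text{for all }N\ge1 .
\end{equation}
This holds on balls of $H^s$, and with $s=\frac12$ for bounded images of bounded variation. We write $\varphi_k$ for $\cos(k\xi_1)$ normalised in $L^2$.

\subsection{Finitely smoothing layers}

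\begin{theorem}[Degrees of ill-posedness add]\label{thm:leaky}
Let the $\sigma_l$ be $\mu$-strongly monotone proximal maps, with $\mu>0$, and let the biases be arbitrary. Suppose that $W_l\colon L^2\to H^{a_l}$ is bounded and that $\|u\|_{H^{-a_l}}\le c\|W_lu\|$, where $a_l>0$. Put $a=a_1+\dots+a_L$. For $\delta\le\rho$ there is a strongly convex problem \eqref{eq:method}, with $\Omega=\X$, whose solution satisfies
\[
\|\hat x_0-x_0^\dagger\|\le K\rho^{a/(s+a)}\delta^{s/(s+a)}
\]
under \eqref{eq:prior}, with $K$ independent of $\rho$ and $\delta$. For $W_l=(I-\Delta)^{-a_l/2}$, $b_l=1$ and leaky ReLU activations, no method has a better order as $\delta\to0$.
\end{theorem}
\begin{proof}
Take $P_l=\Pi_{N_l}$ with $N_l=M^lN$ and $M,N\ge1$. By \eqref{eq:mu} and the two Sobolev bounds, \eqref{A1}--\eqref{A3} hold with
\[
\gamma_l=1/\mu,\qquad\varepsilon_l=c_1N_l^{-a_l},\qquad\kappa_l=c_1N_{l-1}^{a_l},
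\]
where $c_1$ is independent of $M$ and $N$. Then $\kappa_l\varepsilon_l=c_1^2M^{-a_l}$, so $\theta\le\frac14$ for a fixed large $M$. Estimate \eqref{eq:estimate} bounds the error by a constant times $\rho N^{-s}+N^a\delta$, and we choose $N=(\rho/\delta)^{1/(s+a)}$.

For the lower bound let $k=\lceil N\rceil$. The inputs $\pm\rho k^{-s}\varphi_k$ satisfy \eqref{eq:prior}, and for small $\delta$ all their pre-activations are positive. Their outputs therefore have distance at most $2\rho k^{-s-a}\le2\delta$. Given the midpoint as data, every method has error at least $\rho k^{-s}$ on one of them.
\end{proof}

For comparison, let $s=a_l=1$ and suppose that the hidden variables are bounded in $H^1$. Estimating one layer after another by interpolation takes a square root in each layer and gives $\delta^{2^{-L}}$. Theorem~\ref{thm:leaky} gives $\delta^{1/(L+1)}$. In general $\Lambda=O(N^{2\max_la_l})$, so by Proposition~\ref{prop:iter} the optimal order is reached after $O(N^{2\max_la_l}\log(1/\delta))$ steps of \eqref{eq:iter} from any fixed starting point.

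\begin{remark}[The tangential cone condition can fail]\label{rem:tcc}
Let $\net(x)=W\sigma(Wx)$, with $W=(I-\Delta)^{-1/2}$ and $\sigma$ the leaky ReLU with slope $\mu<1$. Suppose that $\|\net(h)-Dh\|\le\eta\|\net(h)\|$ for all small $h$, for some linear operator $D$. Then
\[
\|\net(h)+\net(-h)\|\le\eta\big(\|\net(h)\|+\|\net(-h)\|\big).
\]
Let $h$ be a small multiple of $\varphi_k$ and $z=Wh$, so that $\net(\pm h)=\frac{1-\mu}2W|z|\pm\frac{1+\mu}2Wz$. Since $W$ preserves means, $\|W|z|\|\ge\frac{2\sqrt2}{\pi}\|z\|$, whereas $\|Wz\|\le\|z\|/k$. Letting $k\to\infty$ forces $\eta\ge1$.
\end{remark}

The cut-offs $N_l$ increase with $l$, so the weights grow like $e^{cl^2}$. This reflects a real feature of nonlinear networks.

\begin{proposition}[Dependence on depth]\label{prop:depth}
Let $W_l=W=(I-\Delta)^{-1/2}$ and $0<\mu<1$. There are constants $c,K>0$, independent of $L$, with the following properties. For all $\mu$-strongly monotone proximal activations and every $N\ge1$, the convex method achieves the error $2\rho N^{-s}+K^{L^2}N^L\delta$ under \eqref{eq:prior}. For some such network, no method has worst-case error below $c\rho$ when $\delta\ge\rho e^{-cL^2}$.
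\end{proposition}
\begin{proof}
The upper bound is \eqref{eq:estimate} with the parameters of the previous proof, where $M$ now depends only on $\mu$.

For the lower bound we use activations $\mu I+(1-\mu)\prox_\Psi$, which are proximal maps. By the construction in Lemma~\ref{lem:secant}, a difference $v$ of pre-activations can be sent to any point of the ball with diameter $[\mu v,v]$. All these points have norm at most $\|v\|$. The ball with diameter $[tv,v]$ is seen from the origin under the half-angle $\vartheta(t)=\arcsin\frac{1-t}{1+t}$.

Let $p=\mu^{-1/4}$ and $k_j=\lceil k_0p^j\rceil$, with a large integer $k_0$ depending only on $\mu$. Then $k_j\ge p^{j+1}$ and $k_j/k_{j+1}\ge\sqrt\mu$. On the plane spanned by $\varphi_{k_j}$ and $\varphi_{k_{j+1}}$, the operator $W$ has norm at most $p^{-j-1}$ and eigenvalue ratio at least $\sqrt\mu$. It therefore turns vectors by at most $\vartheta(\sqrt\mu)$.

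Fix $m\in\mathbb N$ with $\pi/(2m)\le\vartheta(\mu)-\vartheta(\sqrt\mu)$. Each layer can rotate the difference of states by exactly $\pi/(2m)$ within this plane, so $m$ layers carry the direction $\varphi_{k_j}$ to $\varphi_{k_{j+1}}$. Starting from $\varphi_{k_0}$, layer $l$ multiplies the norm of the difference by at most $p^{-l/m}$. The inputs $\pm\rho k_0^{-s}\varphi_{k_0}$ thus have outputs at distance at most $2\rho p^{-L^2/(2m)}$, and the midpoint argument applies.
\end{proof}

The depth up to which all these networks can be inverted to a fixed small accuracy is therefore of order $\sqrt{\log(1/\delta)}$. For the linear network $W^L$ it is of order $\log(1/\delta)$.

\subsection{ReLU layers with Gaussian kernels}

We finally consider single-channel ReLU networks, in which a layer may erase its pre-activation everywhere outside a small set. Let $W_l$ be convolutions with real kernels whose Fourier symbols satisfy
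\begin{equation}\label{eq:gauss}
\big|\log|w_l(k)|+t_l|k|^2\big|\le c(1+|k|),\qquad t_l>0 .
\end{equation}
The basic example is $W_l=e^{t_l\Delta}$. Let the biases be continuous. We assume that the closed convex sets $\Omega_0,\dots,\Omega_{L-1}$ are bounded and exclude dead layers: for some $\eta>0$,
\begin{equation}\label{eq:alive}
\max_{\xi\in\mathbb T^d}(W_lx+b_l)(\xi)\ge\eta\qquad\text{for all }x\in\Omega_{l-1},\ l=1,\dots,L .
\end{equation}
Given a bound on $\|x_0^\dagger\|$, it suffices to know one point per layer at which the true pre-activation is at least $\eta$, since this is a linear constraint. No such point needs to be known if the input is non-negative, $w_l(0)>0$ and the $b_l$ have positive means. In that case \eqref{eq:alive} holds for all non-negative $x$.

We use the spectral inequality of \citet{lebeau}, in the form given by \citet{jerison}. For each $r_0>0$ there is a constant $c_0$ such that
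\begin{equation}\label{eq:spectral}
\|\Pi_Nf\|\le e^{c_0N}\|\Pi_Nf\|_{L^2(\mathcal B)}
\end{equation}
for all $f\in L^2(\mathbb T^d)$, all $N\ge1$ and all balls $\mathcal B$ of radius $r_0$.

\begin{theorem}[ReLU networks are no worse than the heat equation]\label{thm:relu}
Let all $\sigma_l$ be the pointwise ReLU, assume \eqref{eq:prior}, \eqref{eq:gauss} and \eqref{eq:alive}, and put $t=t_1+\dots+t_L$. For small $\delta$ there is a strongly convex problem \eqref{eq:method} whose solution satisfies
\[
\|\hat x_0-x_0^\dagger\|\le(1+o(1))\,\rho\Big(\frac{t}{\log(1/\delta)}\Big)^{s/2}\qquad\text{as }\delta\to0,
\]
uniformly in $x_0^\dagger$ and $y^\delta$. For $W_l=e^{t_l\Delta}$ and $b_l=1$, no method can improve the factor $1+o(1)$.
\end{theorem}
\begin{proof}
Take $P_l=\Pi_{N_l}$ with $N_l=N+lM$, where $M\ge1$ and $N$ is large. The functions $W_lx+b_l$ with $x\in\Omega_{l-1}$ are equicontinuous. By \eqref{eq:alive}, each of them is positive on some ball of a fixed radius $r_0$.

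Let $x,x'\in\Omega_{l-1}$, $u=x-x'$, $v=W_lu$ and $z_\tau=W_l(x'+\tau u)+b_l$. Since $\Phi_l^*(z)=\frac12\|\max(0,z)\|^2$, Taylor's formula at each point of $\mathbb T^d$ gives
\begin{equation}\label{eq:taylor}
D_l(x,x')=\int_0^1 2(1-\tau)\,\|v\|^2_{L^2(\{z_\tau>0\})}\,d\tau .
\end{equation}
Write $K_l=e^{c_0N_l}$ and $\zeta_l=\|(I-P_l)W_l\|$. As $\Omega_{l-1}$ is convex, each set $\{z_\tau>0\}$ contains a ball of radius $r_0$. We apply \eqref{eq:spectral} to $P_lv$ and use $\|v-P_lv\|\le\zeta_l\|u\|$ twice to obtain
\[
\|v\|\le K_l\|v\|_{L^2(\{z_\tau>0\})}+2K_l\zeta_l\|u\| .
\]
Squaring and averaging as in \eqref{eq:taylor} proves \eqref{A1} with $\gamma_l=2K_l^2$ and $\varepsilon_l=3K_l\zeta_l$. Condition \eqref{A2} holds because $\zeta_l\le\varepsilon_l$, and \eqref{A3} holds with $\kappa_l=\max_{|k|\le N_{l-1}}|w_l(k)|^{-1}$.

By \eqref{eq:gauss} there is a constant $c_1$, independent of $M$ and $N$, with
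\[
\log\gamma_l\le c_1N_l,\qquad\log\varepsilon_l\le-t_lN_l^2+c_1N_l,\qquad\log\kappa_l\le t_lN_{l-1}^2+c_1N_l .
\]
Since $N_l^2-N_{l-1}^2\ge MN_l$, we get
\[
\log\big(\gamma_{l-1}\gamma_l\kappa_l^2\varepsilon_l^2\big)\le(6c_1-2t_lM)N_l .
\]
Fix $M>3c_1/\min_lt_l$. Then $\theta\to0$ as $N\to\infty$, and $2^{L+1}\prod_l\gamma_l\kappa_l\le\exp(tN^2+c_2N)$ for a constant $c_2$. Define $N$ by $tN^2+(c_2+1)N=\log(1/\delta)$. Estimate \eqref{eq:estimate} bounds the error by $(1+o(1))\rho N^{-s}+e^{-N}$, and $N^2=(1+o(1))\log(1/\delta)/t$.

For the last statement let $\Omega_l$, $l<L$, be the unit ball around the constant function $l$, which is the state of the zero input. Then \eqref{eq:alive} holds, because the pre-activations have means bounded away from zero. Take $k=\lceil(\log(1/\delta)/t)^{1/2}\rceil$. For small $\delta$ the inputs $\pm\rho k^{-s}\varphi_k$ have states in $\Omega$ and positive pre-activations. Their outputs have distance $2\rho k^{-s}e^{-tk^2}\le2\delta$, so every method has error at least $\rho k^{-s}$ on one of them.
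\end{proof}

\section{Conclusions \& Outlook}\label{sec:outlook}

We have shown that the lifted inversion of a deep network becomes a convex problem once its layers are weighted according to the stability of the architecture. For general architectures the weights come from a duality that also identifies the minimax error. For multi-layer perceptrons they are explicit, and they lead to sharp rates and a globally convergent algorithm without derivatives of the activations or a tangential cone condition.

The results have limits. The optimality in Theorem~\ref{thm:minimax} is a worst-case statement over activations and biases, and without translation invariance it refers to several copies of the architecture. An individual network can be much better behaved. Random networks with non-injective ReLU layers, for example, can be inverted for reasons that our convexity conditions do not capture \citep{cocola}. Our parameter choices require the noise level, and the rates also require a bound on the input. We have not tested the method numerically.

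Three questions remain open. One is to choose the weights from the data. Another is whether Proposition~\ref{prop:depth} holds with pointwise activations, since our lower bound uses rotated ones. The third is whether condition \eqref{eq:adm} can be imposed during training without a loss of expressivity.

\end{document}
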